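# Survivable Network Design with Requirements and Costs Evolving over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is built over $T$ periods. Connectivity requirements rise, edge prices fall, both are known in advance, and each edge can be bought only once. In 1999 Mihail asked for an approximation algorithm for this problem. For proper requirement functions, which include pairwise edge-connectivity requirements, we give a randomized algorithm with factor $O(k\log^4 n\log\log n)$, independent of $T$. Here $n$ is the number of vertices and $k$ is the largest requirement. If a $1-\varepsilon$ fraction of each requirement suffices, $1/\varepsilon$ replaces $k$.

A polynomial dependence on $k$ is unavoidable. Even for a single pair of terminals, where the static problem is a minimum cost flow, approximation within $k^{1/19}$ is NP-hard. The natural linear relaxation, against which our algorithm is measured, has integrality gap $k^{1-o(1)}$. Both lower bounds remain true with the number of edges in place of $k$.

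The algorithm rests on a hierarchy of clusters that is built backwards in time. The lower bounds rest on the fact that undirected edges which only arrive can simulate directed arcs which arrive and expire.

## 1 Introduction: Survivable Network Design with Time Parameters

A planner with reliable forecasts must decide when to buy as well as what to buy. Waiting lowers prices, while an early purchase may serve both present and future needs. Mihail [17] showed that for set cover this extra decision does not affect the approximation guarantee. She then formulated survivable network design in the same model and left its approximation open. The static problem has a factor 2 algorithm [12], so treating each period separately gives factor $2T$. The question is whether the dependence on $T$ can be removed, and whether the static accuracy can be recovered. We show that the dependence on $T$ can be removed, but only at a price polynomial in the largest requirement $k$, unless P = NP.

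Two special cases have been studied. With pairwise requirements and $k=1$, the problem is priority Steiner forest. It has an $O(\log n)$ approximation, due to Charikar, Naor and Schieber for trees [3] and to Gholami and Hajiaghayi for forests [8]. It also has a logarithmic integrality gap in the number of pairs [8] and conditional $\Omega(\log\log n)$ hardness [5]. With prices that never change, even the on-line problem can be handled. Gupta, Krishnaswamy and Ravi [9] obtain ratio $\tilde O(k\log^3 n)$, and Hajiaghayi and Seddighin [10] obtain $O(\varepsilon^{-1}\log^3n)$ with connectivity loss $1+\varepsilon$. Both use one low-stretch spanning tree for the fixed prices. For general requirements and falling prices, we know of no earlier guarantee beyond $2T$ and bounds polynomial in the size of the graph.

In Section 2 we show that the problem is NP-hard to approximate within $|E|^{1/19}$, and hence within $k^{1/19}$, even for one pair of terminals. Strong hardness was known for temporal networks whose edges may disappear [14]. In Mihail's model nothing disappears, but a rising requirement lets later edges cancel the effect of earlier ones.

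In Section 3 we give a randomized factor $O(k\log^4 n\log\log n)$ algorithm for proper requirement functions. The same algorithm meets a $1-\varepsilon$ fraction of every requirement at $O(\varepsilon^{-1}\log^4 n\log\log n)$ times the optimum for the full requirements. Its feasibility proof uses the parity argument of [10]. The new ingredient is a substitute for the spanning tree that follows the falling prices and changes only a few times at each vertex.

In Section 4 we show that the linear relaxation has integrality gap $k^{1-o(1)}$, again for one pair. Relative to this relaxation, the exponents of $k$ and of $1/\varepsilon$ in Section 3 are therefore optimal. Section 5 lists what remains open.

## 2 Reduction from a Directed Problem and a factor $k^{1/19}$ Hardness

An instance of NETWORK DESIGN OVER TIME consists of a simple undirected graph $G(V,E)$ with $n=|V|\ge3$, rational prices $c(e,t)\ge0$ that are non-increasing in $t$, and integer requirements $f(S,t)\ge 0$ that are non-decreasing in $t$. Write $\delta(S)$ for the set of edges with exactly one end in $S$. The integer program of [17] is

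$$
\begin{aligned}
\min\quad&\sum_{t=1}^T\sum_{e\in E}c(e,t)\,x(e,t)\\
\text{subject to}\quad&\sum_{\tau\le t}\ \sum_{e\in\delta(S)}x(e,\tau)\ge f(S,t)&& S\subseteq V,\ 1\le t\le T\\
&\sum_{t=1}^T x(e,t)\le1&& e\in E\\
&x(e,t)\in\{0,1\}&& e\in E,\ 1\le t\le T .
\end{aligned}
$$

Let OPT be its value, and let LP be the value when the last constraint is relaxed to $x(e,t)\ge0$. We consider feasible instances, so $k=\max f(S,t)$ is at most $|E|$.

We assume that each $f(\cdot,t)$ is given by an oracle and is *proper*. This means that it vanishes on $\emptyset$, is invariant under complementation, and satisfies $f(A\cup B,t)\le\max\{f(A,t),f(B,t)\}$ for disjoint $A,B$. Requirements of edge-disjoint paths between pairs of vertices have this form. A *single pair* instance asks only for $r_t$ edge-disjoint paths at time $t$ between two fixed vertices $s,s'$.

Both lower bounds pass through a directed problem, which we call TIMED PATHS. We are given a digraph with vertex set $N$, arc set $A$, nonnegative vertex prices, and two terminals $u,v$ of price zero. Each arc is *alive* during a given interval of periods, and parallel arcs are allowed. We seek a cheapest $X\subseteq N$ such that in every period some $u$–$v$ path of live arcs has all its vertices in $X$. A *fractional solution* assigns vertex capacities $\xi(p)\in[0,1]$ that support a unit $u$–$v$ flow on the live arcs in every period. Its cost is the price-weighted sum of the capacities.

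The next lemma uses the classical description of minimum cuts as the closed sets of a digraph [18]. For static *vertex* connectivity, directions can also be simulated by raising requirements [15].

**Lemma 1.** *A feasible instance of TIMED PATHS can be transformed in polynomial time into a single pair instance of NETWORK DESIGN OVER TIME with $O(|N|+|A|)$ edges and the same optimum. Every fractional solution of the former gives a solution of the same cost to the relaxation of the latter.*

*Proof.* Let $M$ exceed the total price of $N$. An edge *released at time $t$* has price $M$ before $t$ and price $0$ from $t$ on. Create terminals $s,s'$ and the following edges.

- For each $p\in N$, create an edge $p^-p^+$ whose price is always that of $p$.
- Release the edges $su^-$ and $v^+s'$ at time 1.
- For each arc $p\to p'$, create a private vertex $m$. In the first period of the arc's life, release the four edges of the path $s,\ p'^-,\ m,\ p^+,\ s'$.
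- In the first period after the arc's life, if there is one, release two edges $sm$ and two edges $p'^-s'$.

To make the graph simple, subdivide each released edge and give both halves its prices. This changes no $s$–$s'$ flow value, so we argue without the subdivision. Let $a_t$ count the arcs alive at time $t$, and let $b_t$ count those that have expired. Set $r_t=a_t+3b_t+1$, which is non-decreasing in $t$.

Fix $t$ and a set $S$ with $s\in S$, $s'\notin S$. Place each private vertex so as to minimize the number of crossing edges among those released by time $t$. A live arc $p\to p'$ then contributes 3 if $p^+\in S$ and $p'^-\notin S$, and contributes 1 otherwise. An expired arc contributes exactly 3 if $m\in S$, wherever $p^+$ and $p'^-$ lie, and at least 3 if $m\notin S$.

Call $S$ *closed* if $u^-\in S$, $v^+\notin S$, and $p^+\in S$ implies $p'^-\in S$ for every live arc $p\to p'$. By the count above, a closed set is crossed by exactly $r_t-1$ released edges. Every other set is crossed by at least $r_t$.

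Suppose that each released edge is bought on release. If $S$ is closed, every live $u$–$v$ path contains a vertex $p$ with $p^-\in S$ and $p^+\notin S$. So any solution of TIMED PATHS, integral or fractional, supplies the missing unit when its edges $p^-p^+$ are bought at time 1.

Conversely, a schedule of cost below $M$ buys no edge before its release. Let $X$ be the set of $p$ for which it ever buys $p^-p^+$, and suppose that $X$ contains no live $u$–$v$ path at time $t$. Let $N'$ consist of the vertices reachable from $u$ by a live path whose vertices, except possibly the last, lie in $X$. Put
$$S=\{s\}\cup\{p^-:p\in N'\}\cup\{p^+:p\in N'\cap X\},$$
and place the private vertices as above. This set is closed and no bought edge $p^-p^+$ crosses it. So the schedule is infeasible. ∎

The hardness proof tests a polynomial identity at two points. It charges each path to the first stage at which its polynomial is poorly represented in the solution. Charging a first error, and letting the intended solution pay for every value of some stored data, are ideas used by Hajiaghayi and Yun [11] for directed Steiner tree.

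**Theorem 2. Hardness.** *It is NP-hard to approximate NETWORK DESIGN OVER TIME within $|E|^{1/19}$, even on single pair instances. In particular, unless P = NP, no polynomial time algorithm has factor $k^{1/19}$, or factor $k^{1/20}\log^{O(1)}n$.*

*Proof.* We reduce from EXACT COVER. We are given $h$ subsets of $\{0,\dots,d-1\}$ and must decide whether some of them partition it. Choose a prime $q$ between $(Chd)^{60}$ and twice that number, where $C$ is a large constant.

Work over $\mathbb F_q$. Let $A_i(z)$ be the sum of $z^j$ over the elements $j$ of the $i$-th set, and let $P_0(z)=-\sum_{j<d}z^j$. A *run* is a sequence $P_0,P_1,\dots,P_h$ with $P_i\in\{P_{i-1},\,P_{i-1}+A_i\}$. Since $q>h$, an exact cover exists if and only if some run ends in the zero polynomial.

*The instance.* Besides $u$ and $v$, create a vertex $(i,j,z,a,w)$ of price 1 for all $1\le i\le h$, $j\in\{1,2\}$ and $z,a,w\in\mathbb F_q$. There is one period for each $(z_1,z_2,\sigma_1,\sigma_2)\in\mathbb F_q^4$, and every arc lives for one period. In this period, each *state* $(a_1,a_2)\in\mathbb F_q^2$ of stage $i$ is represented by the arc
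$$(i,1,z_1,a_1,a_2+\sigma_1)\ \longrightarrow\ (i,2,z_2,a_2,a_1+\sigma_2).$$
Either end of this arc determines the state. Add arcs from the head of state $(a_1,a_2)$ of stage $i-1$ to the tails of the states $(a_1,a_2)$ and $(a_1+A_i(z_1),\,a_2+A_i(z_2))$ of stage $i$. Stage 0 has the single state $(P_0(z_1),P_0(z_2))$, whose head is $u$. Finally, add an arc from the head of state $(0,0)$ of stage $h$ to $v$.

The $u$–$v$ paths of this period are those that follow the states $(P_i(z_1),P_i(z_2))$ of a run with $P_h(z_1)=P_h(z_2)=0$. The whole instance has $O(hq^6)$ vertices and arcs.

*If an exact cover exists,* take its run and buy all vertices $(i,j,z,P_i(z),w)$. This is feasible and costs $2hq^2$. In particular, if the instance is infeasible, which is easy to test, we may answer that there is no exact cover.

*If no exact cover exists,* put $\ell=(q/(128d))^{1/3}\ge 1$ and $\theta=1/(8\ell)$. Suppose that $X$ is feasible and costs at most $\ell q^2$. Discard the vertices of stage $h$ with $a\ne0$, since they lie on no $u$–$v$ path. Let $X_i$ be the set of triples $(z,a,w)$ such that $(i,j,z,a,w)\in X$ for some $j$.

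For a polynomial $P$ of degree below $d$, let $\Gamma_P=\{(z,P(z),w):z,w\in\mathbb F_q\}$. Call $P$ *heavy at stage $i\ge1$* if $|\Gamma_P\cap X_i|\ge\theta q^2$, and *light* otherwise. At stage 0 only $P_0$ is heavy.

We count the heavy polynomials as in the Johnson bound. Suppose that there are $K\ge1$ of them at stage $i\ge1$, and let $\Sigma\ge K\theta q^2$ be the sum of $|\Gamma_P\cap X_i|$ over them. Two distinct sets $\Gamma_P$ share at most $dq$ points, so Cauchy–Schwarz gives $\Sigma^2\le|X_i|(\Sigma+K^2dq)$. Dividing by $\Sigma^2$,
$$1\le\frac{|X_i|}{K\theta q^2}+\frac{\ell d}{\theta^2q}=\frac{|X_i|}{K\theta q^2}+\frac12 .$$
Hence $K\le2|X_i|/(\theta q^2)$. All stages together therefore have at most $1+2\ell/\theta$ heavy polynomials.

Call $(i,P)$ an *exit* if $P$ is light at stage $i$ and one of $P$, $P-A_i$ is heavy at stage $i-1$. There are at most $2+4\ell/\theta$ exits. Every run ends in a nonzero polynomial, which is light at stage $h$ because $d/q<\theta$. So every run contains an exit.

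A run containing the exit $(i,P)$ gives a path inside $X$ only in periods where
$$(z_1,P(z_1),P(z_2)+\sigma_1)\in X_i\quad\text{and}\quad(z_2,P(z_2),P(z_1)+\sigma_2)\in X_i .$$
For a uniformly random period, these two triples are independent uniform points of $\Gamma_P$. Both lie in $X_i$ with probability below $\theta^2$. Thus the fraction of periods served by $X$ is at most $2\theta^2+4\ell\theta<1$, a contradiction.

The optima in the two cases differ by a factor above $\ell/(2h)$. Lemma 1 preserves them and produces $|E|=O(hq^6)$ edges. Since $\frac13-\frac6{19}=\frac1{57}$, our choice of $q$ gives $\ell/(2h)>|E|^{1/19}$. The last assertion follows from $k\le|E|$ and $n\le2|E|$. ∎

## 3 A factor $O(k\log^4n\log\log n)$ Rounding Algorithm

With fixed prices, one can sample edges and close them into cycles through a low-stretch spanning tree [9, 10]. With falling prices, a tree that suits one period may be far too expensive in another, and a fresh tree in each period brings back the factor $T$. We use instead a hierarchy of clusters that only merge as time advances. Because the future is known, we can build it from the last period to the first, so that clusters only need to be split.

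For a fractional solution $x$, put $y_t(e)=\sum_{\tau\le t}x(e,\tau)\le1$. For capacities $y$, let $\lambda_y(s,s')$ be the minimum capacity of a cut separating $s$ from $s'$. We first recall a standard fact.

**Lemma 3. [Gabow, Goemans, Williamson [7]].** *Let $f$ be proper, and suppose that $y\ge 0$ satisfies $y(\delta(S))\ge f(S)$ for the $n-1$ cuts of a Gomory–Hu tree of $y$. Then every $S$ with $f(S)\ge1$ separates a pair $s,s'$ with $\lambda_y(s,s')\ge f(S)$.*

*Proof.* Otherwise every tree edge crossing $S$ has weight below $f(S)$. Delete these tree edges. The complement of each resulting component is a disjoint union of sides of their cuts, so each component has requirement below $f(S)$. But $S$ is a disjoint union of components, which contradicts properness. ∎

The lemma gives a separation oracle, so an optimal fractional solution $x$ can be found in polynomial time. Write $\Lambda=\mathrm{LP}$. If $\Lambda=0$, buying the support of $x$ solves the problem, so assume $\Lambda>0$. The components of $G$ can be treated separately, so assume that $G$ is connected.

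Call a pair $(e,\tau)$ a *purchase*, and call $x(e,\tau)$ its *mass*. Let $d_t$ be the shortest path distance in $G$ under the prices $c(\cdot,t)$. Put
$$\beta=\ln(1+\ln3n),\qquad\gamma=18\,\beta\ln3n .$$
The next lemma combines Seymour's region growing [19, 6] with the rule of carving off the smaller side, familiar from decremental clustering [4].

**Lemma 4.** *For every $R>0$ one can compute in polynomial time partitions $\mathcal Q_1,\dots,\mathcal Q_T$ of $V$ such that:*

1. *$\mathcal Q_t$ refines $\mathcal Q_{t+1}$;*
2. *any two vertices in a cluster of $\mathcal Q_t$ are at $d_t$-distance at most $R$;*
3. *the purchases $(e,\tau)$ such that $\mathcal Q_\tau$ separates the ends of $e$ have total mass at most $\gamma\Lambda/R$.*

*Proof.* Give each vertex the weight $w(v)=\Lambda/n+\sum_{(e,\tau):\,v\in e}c(e,\tau)x(e,\tau)$, so that $w(V)=3\Lambda$. Start from $\mathcal Q_{T+1}=\{V\}$. For $t=T,\dots,1$, obtain $\mathcal Q_t$ from $\mathcal Q_{t+1}$ by splitting clusters as follows until property 2 holds.

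Let $C$ be a cluster of weight $W$ containing two vertices at $d_t$-distance above $R$. Their balls of radius $R/2$ are disjoint. So one of the two, say $u$, has $w(B_{R/2})\le W/2$, where $B_\rho=\{v\in C:d_t(u,v)\le\rho\}$. Let $\mu(\rho)$ be the mass of the purchases $(e,\tau)$ with $\tau\le t$ that join $B_\rho$ to $C\setminus B_\rho$. Put
$$\varphi(\rho)=\Lambda/n+\int_0^\rho\mu .$$
A purchase contributes to this integral only if it has an end in $B_\rho$. It then contributes at most $c(e,t)x(e,\tau)\le c(e,\tau)x(e,\tau)$. Hence $\Lambda/n\le\varphi(\rho)\le w(B_\rho)\le W/2$ on $[0,R/2]$, and
$$\int_0^{R/2}\frac{\mu}{\varphi\,(1+\ln(W/\varphi))}\,d\rho=\Big[-\ln\big(1+\ln(W/\varphi)\big)\Big]_0^{R/2}\le\beta .$$
At some $\rho$ the integrand is at most $2\beta/R$. The function $a\mapsto a(1+\ln(W/a))$ is increasing on $(0,W]$, so at this $\rho$
$$\mu(\rho)\le\frac{2\beta}R\,w(B_\rho)\Big(1+\ln\frac W{w(B_\rho)}\Big)\le\frac{6\beta}R\,w(B_\rho)\ln\frac W{w(B_\rho)} .$$
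Among the at most $n$ distinct balls, find one that satisfies the final bound. Split $C$ into $B_\rho$ and $C\setminus B_\rho$, and charge $(6\beta/R)\,w(v)\ln(W/w(B_\rho))$ to each $v\in B_\rho$.

Over the whole process, the weight of the cluster containing $v$ decreases from $3\Lambda$ and stays at least $\Lambda/n$. So the logarithms charged to $v$ sum to at most $\ln3n$, and the total charge is at most $\gamma\Lambda/R$. A purchase $(e,\tau)$ as in property 3 was separated by a split made at some step $t\ge\tau$, and was counted there. ∎

**The hierarchy.** Let $J=O(\log n)$ be the least integer with $2^J\ge2\gamma n$. Apply Lemma 4 with each radius $R_j=2^j\Lambda/n$, $1\le j\le J$. Let $\mathcal P_t^j$ be the common refinement of the partitions obtained at time $t$ for $R_j,\dots,R_J$, and let $\mathcal P^0_t$ consist of singletons. These partitions become coarser as either $t$ or $j$ grows.

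Say that $(e,\tau)$ is *split at level $j$* if $\mathcal P^j_\tau$ separates the ends of $e$. For $j\ge1$, the mass split at level $j$ is at most $2\gamma\Lambda/R_j$. The mass split at level $J$ is at most $\gamma\Lambda/R_J\le1/2$.

Each cluster has a *leader*, one of its vertices. At time 1 the leaders are arbitrary. When clusters of one level merge, the new cluster keeps the leader of a part with the most vertices. Let $\ell_t^j(v)$ be the leader of the cluster of $v$ in $\mathcal P_t^j$. For fixed $v$ and $j$ it changes at most $\log_2n$ times, since each change at least doubles the cluster.

For $0\le j<J$, consider the triple $(j,\ell_t^j(v),\ell_t^{j+1}(v))$. When a triple first occurs, for any vertex, fix a path between its two leaders that is shortest under the prices of that time. Let $\pi_t^j(v)$ be the path fixed for the triple of $v$ at time $t$. These paths have three properties.

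- **(a)** At time $t$, the path $\pi_t^j(v)$ costs at most $R_{j+1}$. This held when it was fixed, and prices do not rise.
- **(b)** For fixed $v$ and $j$, there are at most $1+2\log_2n$ distinct paths $\pi_t^j(v)$.
- **(c)** If $u,v$ share a cluster of $\mathcal P_t^j$, then $\pi_t^i(u)=\pi_t^i(v)$ for all $j\le i<J$.

Given $0<\varepsilon\le1$, put $\alpha=\lceil C_0\,\varepsilon^{-1}\ln n\rceil$ for a large constant $C_0$.

```
ROUNDING ALGORITHM FOR NETWORK DESIGN OVER TIME

solve the relaxation and build the hierarchy;
sample each purchase (e,τ) that is not split at level J,
    independently, with probability min{1, α·x(e,τ)};
for t = 1,...,T do
    request the path π_t^0(v) for every vertex v;
    for each sampled (e,τ) with τ ≤ t, where e = uv, do
        request e;
        for each 1 ≤ j < J such that P_t^j separates u from v do
            request the paths π_t^j(u) and π_t^j(v);
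    buy every requested edge that has not been bought before;
```

Let $F_t$ be the set of edges bought up to and including time $t$.

**Lemma 5.** *The expected cost of the algorithm is $O(\varepsilon^{-1}\log^4n\log\log n)\cdot\Lambda$.*

*Proof.* By (a) and (b), the paths of level 0 cost at most $nR_1(1+2\log_2n)=O(\Lambda\log n)$. The sampled edges cost at most $\alpha\Lambda$ in expectation.

Clusters only merge, so a purchase causes requests at level $j\ge1$ only if it is split at level $j$. Over all periods it then requests at most $2(1+2\log_2n)$ distinct paths of that level. Each costs at most $R_{j+1}=2R_j$ when first requested. The expected cost of level $j$ is therefore at most
$$\alpha\cdot\frac{2\gamma\Lambda}{R_j}\cdot2(1+2\log_2n)\cdot2R_j=O(\alpha\gamma\log n)\cdot\Lambda .$$
Summing over the $O(\log n)$ levels gives the bound. ∎

We turn to feasibility. Following the parity shores of [10], define for $Q\subseteq E$
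$$U_t(Q)=\Big\{v:\ \sum_{j=0}^{J-1}|\pi_t^j(v)\cap Q|\text{ is odd}\Big\}.$$
For fixed $Q$, this set does not depend on the sample.

Say that $u,v$ are *tied* at time $t$ if they share a cluster of $\mathcal P_t^J$, and $F_t$ contains $\pi_t^j(u)$ and $\pi_t^j(v)$ whenever $\mathcal P_t^j$ separates them. The ends of a sampled purchase $(e,\tau)$ are tied at all times $t\ge\tau$.

**Lemma 6.** *Let $S\subseteq V$ and $Q=\delta(S)\cap F_t$. If $u,v$ are tied at time $t$, then $S$ separates them if and only if $U_t(Q)$ does.*

*Proof.* Let $j$ be the lowest level at which $u,v$ share a cluster. Their paths of levels below $j$ form a walk in $F_t$ from $u$ to $v$ through the common leader. This walk uses edges of $Q$ an odd number of times exactly when $S$ separates $u$ from $v$. By (c), their paths of levels $j$ and above coincide, and so contribute equally to the two parities. ∎

**Lemma 7.** *With probability at least $3/4$, the following holds for all $t$, all $s\ne s'$ and all integers $r$ with $1\le r\le\lambda_{y_t}(s,s')$. Every cut separating $s$ from $s'$ contains more than $(1-\varepsilon)r$ edges of $F_t$.*

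*Proof.* Say that an edge set is *hit by time $t$* if it contains the edge of a sampled purchase $(e,\tau)$ with $\tau\le t$. Call the sample *good* if the following hold for every $t$.

- **(i)** For every cluster $C$ of time $t$ and level at least 1 with $y_t(\delta(C))\ge1$, the set $\delta(C)$ is hit by time $t$.
- **(ii)** For every $Q\subseteq E$ with $y_t(\delta(U_t(Q))\setminus Q)\ge\max\{1,\varepsilon|Q|\}$, the set $\delta(U_t(Q))\setminus Q$ is hit by time $t$.

Each level changes at most $n-1$ times. So time divides into at most $nJ$ intervals on which all clusters, leaders and paths are constant. Within an interval, each condition needs checking only at the first time its hypothesis holds.

If an edge set has $y_t$-value $\mu\ge1$, then mass at least $\mu-1/2\ge\mu/2$ is eligible for sampling. The set is therefore missed with probability at most $\exp(-\alpha\mu/2)$. Also $\max\{1,\varepsilon|Q|\}\ge\varepsilon(|Q|+1)/2$. So the sample fails to be good with probability at most
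$$nJ\Big(nJ\cdot n^{-C_0/2}+\sum_{i\ge0}n^{2i}\,n^{-C_0(i+1)/4}\Big)\le\frac14 .$$

Fix a good sample, and fix $t,s,s',r$ as in the statement. We first show that $s,s'$ are tied. Suppose that $\mathcal P_t^j$ separates them, where $j\ge1$. The cluster $C$ of $s$ has $y_t(\delta(C))\ge1$. By (i), a sampled purchase $(e,\tau)$ with $\tau\le t$ has exactly one end $u$ in $C$. This forces $j<J$, and the algorithm has requested $\pi_t^j(u)=\pi_t^j(s)$. The same holds for $s'$, and paths of level 0 are always requested. So $s,s'$ are tied.

Now suppose that $S$ separates $s$ from $s'$ and that $Q=\delta(S)\cap F_t$ has $|Q|\le(1-\varepsilon)r$. By Lemma 6, the set $U=U_t(Q)$ also separates $s$ from $s'$. Since $y_t\le1$ on every edge and $r-|Q|$ is a positive integer,
$$y_t(\delta(U)\setminus Q)\ge r-|Q|\ge\max\{1,\varepsilon|Q|\}.$$
By (ii), there is a sampled purchase $(e,\tau)$ with $\tau\le t$ and $e\in\delta(U)\setminus Q$. The ends of $e$ are tied and are separated by $U$. By Lemma 6 they are separated by $S$. As $e\in F_t$, this gives $e\in Q$, a contradiction. ∎

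**Theorem 8. Performance Guarantee.** *For proper requirement functions and $0<\varepsilon\le1$, a randomized algorithm with expected polynomial running time finds a schedule of cost*
$$O(\varepsilon^{-1}\log^4n\log\log n)\cdot\mathrm{LP}$$
*such that $|\delta(S)\cap F_t|>(1-\varepsilon)f(S,t)$ whenever $f(S,t)\ge1$. With $\varepsilon=1/k$, the schedule meets every requirement in full and costs $O(k\log^4n\log\log n)\cdot\mathrm{LP}$.*

*Proof.* Repeat the ROUNDING ALGORITHM until its cost is at most four times the bound of Lemma 5 and the conclusion of Lemma 7 holds. The latter can be checked by maximum flow computations. By Markov's inequality and Lemma 7, each trial succeeds with probability at least $1/2$.

By Lemma 3, a set $S$ with $r=f(S,t)\ge1$ separates a pair with $\lambda_{y_t}\ge r$. So more than $(1-\varepsilon)r$ edges of $F_t$ cross $S$. For $\varepsilon=1/k$, this number is an integer exceeding $r-r/k\ge r-1$. ∎

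Taking $\varepsilon=1/2$ shows that if each edge may be laid twice, all requirements can be met at polylogarithmic cost relative to LP. Thus Theorem 2 depends on the rule that an edge is bought only once.

## 4 A factor $k^{1-o(1)}$ Integrality Gap

We build an instance of TIMED PATHS in which each period can use many disjoint routes, while no small set of vertices contains a route for every period. Lemma 1 pays for every arc, so almost all arcs must be shared by all periods. The instance is thus a form of directed Steiner forest. Polynomial gaps for directed flow relaxations appear in [16, 2], but we need a nearly linear one and give a full proof.

The routes of period $z\in\Omega=\{0,\dots,q-1\}^D$ will be translates of one sequence of lattice points determined by $z$. The next lemma says that however the translates are chosen, they spread out at some step. It is in the spirit of the arithmetic projection bounds of Katz and Tao [13]. Entropies are taken to base $q$.

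**Lemma 9.** *Let $b\ge2$ be an integer and $D=b^3$. There are nonzero vectors $g_1,\dots,g_L\in\{-1,0,1\}^D$, with $L<2^{D^2}$, that have the following property. Let $q\ge2$, let $Z$ be uniform on $\Omega$, and let $W\in\mathbb Z^D$ be any function of $Z$. Then one of the random vectors*
$$X_\ell=W+\sum_{i\le\ell}\langle g_i,Z\rangle\,g_i,\qquad0\le\ell\le L,$$
*has entropy at least $D-6b^2$.*

*Proof.* For $K\subseteq\{1,\dots,D\}$ we define a sequence $\omega(K)$ of vectors supported on $K$. The sequence $\omega(\emptyset)$ is empty. Otherwise, take each $j\in K$ in turn. List all subsets $A_1,A_2,\dots$ of $K\setminus\{j\}$, and put $A_0=\emptyset$. For $i=1,2,\dots$, write the vector $\mathbf 1_{\{j\}}+\mathbf 1_{A_i}-\mathbf 1_{A_{i-1}}$, followed by a copy of $\omega(K\setminus\{j\})$. Call this copy the *child* $(j,A_i)$.

The length $L_d$ for $|K|=d$ satisfies $L_d=d\,2^{d-1}(1+L_{d-1})$. Hence $1+L_d\le2^{2d-1}(1+L_{d-1})$, and $L_D<2^{D^2}$. Let $g_1,\dots,g_L$ be $\omega(\{1,\dots,D\})$.

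Consider a copy of $\omega(K)$ in this recursion. Along it, the coordinates of $X_\ell$ outside $K$ do not change. Denote this frozen random vector by $Y$. The child $(j,A_i)$ freezes one more coordinate. By telescoping, its value is
$$Y_{j,A_i}=G_j+iZ_j+\sum_{a\in A_i}Z_a,\tag{1}$$
where the random variable $G_j$ does not depend on $i$.

Let $p(m)$ be the average of $H(Y,Z_I)$ over all $I\subseteq K$ with $|K\setminus I|=m$. Then $\Delta(m)=p(m)-p(m+1)$ lies in $[0,1]$. Define the *potential* $\Phi$ of the copy as the average of $p(m)$ over the $b^2$ values $b\le m\le b^2+b-1$. We claim that if $|K|\ge b^2+b$, then some child has potential at least $\Phi-3/b$.

Fix $j\in K$ and disjoint sets $I,R\subseteq K\setminus\{j\}$ with $|R|=b$. Put $h=H(Z_R\mid Y,Z_I)\le b$. By (1), for any $A\subseteq K\setminus\{j\}$, the variables $Z_j$, $Y_{j,A}$ and $Y_{j,A\triangle\{a\}}$ for $a\in R$ together determine $Z_R$. If $A$ is uniform, then so is each $A\triangle\{a\}$. Subadditivity of entropy therefore gives
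$$\mathbb E_A\,H(Y_{j,A}\mid Y,Z_I)\ge\frac{h-1}{b+1}\ge\frac{h-2}b .\tag{2}$$

Now fix $m$ in the range above. Choose $j$ uniformly, then choose $I$ uniformly among the sets that omit exactly $m$ elements of $K\setminus\{j\}$. Choose $R$ uniformly among the $b$-subsets of the omitted elements. By symmetry, $I$ and $I\cup R$ are uniform subsets of $K$ of their respective sizes. So
$$\mathbb E\,h=p(m+1-b)-p(m+1)=\sum_{i=0}^{b-1}\Delta(m-i).$$
Let $p'$ be the function $p$ of the random child $(j,A)$. The chain rule and (2) give
$$\mathbb E\,p'(m)\ge p(m)-\Delta(m)+\frac1b\sum_{i=0}^{b-1}\Delta(m-i)-\frac2b .$$
Average this over $m$. Shifting a window of length $b^2$ by $i<b$ changes the average of $\Delta$ by at most $1/b$. The expected potential of the child is thus at least $\Phi-3/b$, which proves the claim.

At the root, $Y$ is empty and $p(m)=D-m$, so $\Phi\ge D-2b^2$. Apply the claim until $|K|=b^2+b-1$. This takes at most $D$ steps and loses at most $3b^2$. At the end, every set $I$ in the definition of $\Phi$ has fewer than $b^2$ elements. Hence $H(Y)\ge\Phi-b^2\ge D-6b^2$. Since $Y$ consists of coordinates of some $X_\ell$, the lemma follows. ∎

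To force the routes, we let paths carry a counter that accumulates a sum of squares. This use of convexity goes back to Behrend; compare the induced matchings of [1].

**Theorem 10. Integrality Gap.** *There is a family of single pair instances, with $k\to\infty$, for which $\mathrm{OPT}/\mathrm{LP}\ge|E|^{1-o(1)}\ge k^{1-o(1)}$.*

*Proof.* Take $b,D,L$ and $g_1,\dots,g_L$ from Lemma 9. Put $q=2^{D^3}$ and $B=2LDq$. Besides $u$ and $v$, the digraph has layers $-D,\dots,L+D$. Each layer consists of the integer pairs $(p,\kappa)$ with *position* $p\in[-B,B]^D$ and *counter* $\kappa\in[-B^3,B^3]$. Vertices in layers $0,\dots,L$ have price 1, and all others have price 0.

The following arcs are always alive, whenever both ends are in range.

- Into layer $-D+i$, for $1\le i\le D$: change coordinate $i$ of the position from its value $a$ to any $a'$, and add $2aa'$ to the counter.
- Into layer $\ell$, for $1\le\ell\le L$: for any integer $a$, add $a\,g_\ell$ to the position and $a^2$ to the counter.
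- Into layer $L+i$, for $1\le i\le D$: change coordinate $i$ from its value $a$ to any $a'$, and subtract $2aa'$ from the counter.

There is one period for each $z\in\Omega$, and two further arcs are alive only in that period. One goes from $u$ to $(z,0)$ in the first layer. The other goes from $\big(z,-\sum_\ell\langle g_\ell,z\rangle^2\big)$ in the last layer to $v$.

Consider a $u$–$v$ path of period $z$. Let $p_0,\dots,p_L$ be its positions in the priced layers, with $p_\ell=p_{\ell-1}+a_\ell g_\ell$. Its final counter is
$$2\langle z,p_0\rangle+\sum_\ell a_\ell^2-2\langle z,p_L\rangle=\sum_\ell\big(a_\ell-\langle g_\ell,z\rangle\big)^2-\sum_\ell\langle g_\ell,z\rangle^2 .$$
Hence $a_\ell=\langle g_\ell,z\rangle$ for every $\ell$.

Conversely, every $p_0\in\Omega$ gives such a path. Its coordinates are at most $q+LDq\le B$ in absolute value, and its counters are at most $3B^2\le B^3$ in absolute value. These $q^D$ paths are disjoint in the priced layers. So capacity $q^{-D}$ on the priced vertices and 1 on the others is a fractional solution.

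We have $2B+1\le2^{3D^2}q\le q^2$, and so $(2B+1)^D\le q^{D+3}$. The digraph therefore has at most $q^{D+O(1)}$ vertices and arcs, with an absolute constant in the exponent. The fractional solution costs $q^{O(1)}$.

Given an integral solution, choose one of its paths for each $z$, and let $W(z)$ be the position of that path in layer 0. By Lemma 9, the chosen paths occupy at least $q^{D-6b^2}$ positions in some priced layer. Lemma 1 now gives a single pair instance with
$$q^D\le k\le|E|\le q^{D+O(1)},\qquad\mathrm{OPT}/\mathrm{LP}\ge q^{D-6D^{2/3}-O(1)} .$$
Letting $b\to\infty$ completes the proof. ∎

These instances have $n\le2|E|$. So for no fixed $\eta>0$ can the bound of Theorem 8 be improved to $k^{1-\eta}\log^{O(1)}n$ times LP, or to $\varepsilon^{-(1-\eta)}\log^{O(1)}n$ times LP.

## 5 The Exponent of $k$ and Other Open Problems

Theorems 8 and 10 determine the exponent of $k$ relative to the relaxation. They do not determine it for arbitrary algorithms, since Theorem 2 leaves the range between $1/19$ and $1$. Any smaller exponent than 1 will need a stronger lower bound on OPT, already for a single pair.

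The logarithmic factors in Theorem 8 are probably not optimal, as pairwise requirements with $k=1$ admit factor $O(\log n)$ [8]. Lemma 4 uses the future prices, and we do not know whether a similar guarantee holds when price drops are revealed on-line. Finally, we have not treated the facility location problem that is also posed in [17].
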